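# Boundary Control of Perfect Plasticity: Small Rough Stresses Are Approximately Reachable in Convex Three-Dimensional Bodies, but Not in Antiplane Shear

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which stress fields of a quasi-static, perfectly plastic body can be produced by displacing its boundary. Consider a bounded convex body in three dimensions with isotropic elasticity and von Mises yield stress $\gamma$, controlled on its whole boundary. We prove that every divergence-free stress field whose deviator is bounded by $\gamma/200$ can be reached approximately in $L^2$ from every admissible initial stress. No smoothness of the target is needed, and the constant depends neither on the body nor on the elastic moduli. The final boundary displacement can be prescribed exactly at the same time, subject to the volume balance. In antiplane shear the answer is the opposite. Starting from zero stress, the curl of the stress never exceeds $\gamma$ divided by the distance to the boundary, whatever the loading, so the reachable set is relatively compact. Whether all admissible stresses are approximately reachable in three dimensions is left open.

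**Key words.** Perfect plasticity, approximate controllability, stress tracking, residual stress, Dirichlet control, laminates

**AMS subject classifications.** 93B03, 93B05, 49J40, 74C05

## 1. Introduction

Our starting point is the stress tracking problem of Meyer and Walther [12], with the control acting on the whole boundary:

$$
\left\{\begin{aligned}
\min\quad&\tfrac12\|\sigma(T)-\sigma_d\|_{L^2}^2+\tfrac\alpha2\|\dot\ell\|^2_{L^2(\mathcal X_c)},\\
\text{s.t.}\quad&\operatorname{div}\sigma=0,\quad \sigma=\mathbb C(\nabla^su-z),\quad \dot z\in\partial I_{\mathcal K}(\sigma)\quad\text{in }\Omega,\\
&u=u_D\ \text{ on }\partial\Omega,\qquad \sigma(0)=\sigma_0,\\
&u_D=\mathcal G\ell+\mathfrak a,\qquad \ell(0)=\ell(T)=0 .
\end{aligned}\right.\tag{P}
$$

Here $u$, $\sigma$ and $z$ are the displacement, the stress and the plastic strain, and $\mathcal K$ is given by the von Mises condition $|\sigma^D|\le\gamma$. The linear operator $\mathcal G$ turns the control $\ell$ into Dirichlet data, and the offset $\mathfrak a$ fixes the final shape.

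The purpose of (P) is to form a workpiece into a given shape while leaving a desired stress $\sigma_d$ in it. Existence and approximation of minimizers are established in [12], together with optimality conditions for a smoothed problem. These results do not say how close to $\sigma_d$ one can get. We therefore ask which stress fields can be produced from the boundary at all.

A severe restriction seems plausible. Elastic stress increments are analytic inside the body, and for regular data the elasto-plastic stress is locally in $H^1$ [4, 9, 2]. If some interior estimate of this kind were independent of the loading history, fine stress patterns could never be created away from the boundary. We show that the answer depends on the setting.

* **Three dimensions (Theorem 5.3).** Let $\Omega\subset\mathbb R^3$ be bounded and convex and let $\mathbb C$ be isotropic. Every divergence-free $\sigma_d\in L^2$ with $|\sigma_d^D|\le\gamma/200$ is approximately reachable from every admissible initial stress. Any final boundary displacement that satisfies the volume balance can be imposed as well. Under that balance, and if the traces of the range of $\mathcal G$ are dense, the optimal final stresses of (P) converge to $\sigma_d$ as $\alpha\to0$.
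* **Antiplane shear (Theorem 6.2).** On a bounded Lipschitz cross-section $G\subset\mathbb R^2$, every evolution that starts from zero stress satisfies
$$|\operatorname{curl}\sigma(t,x)|\le\frac{\gamma}{\operatorname{dist}(x,\partial G)}.$$
The bound is sharp for convex $G$. It rules out the analogue of the first result for every positive constant in place of $1/200$.

The constant $1/200$ is not optimized, and we do not know whether it can be replaced by $1$. Its significance is that it limits only the amplitude of the target and is independent of its length scales. We obtain no bound on the size of the controls, so the results concern the small strain model as such.

The three-dimensional proof modifies the target in thin walls. There we insert a laminate whose deviator rotates along a circle. Every point in the core of a wall can be brought to yield by a suitable elastic load, and the resulting flow directions combine to a compatible strain rate that grows exponentially along the wall. This fixes the traction on the wall. Repeated loading then draws the actual stress toward the target.

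The theory of the state equation goes back to Moreau [14] and Suquet [17], and its optimal control is studied in [12, 13]. Related controllability results concern finite-dimensional sweeping and hysteresis systems [6, 3]. Cyclic loads that stabilize spring networks are designed in [10], and [16] uses optimal control to identify an internal state from the final geometry. We know of no published result that decides the question above for the Prandtl–Reuss system.

Several ideas are borrowed. The monotonicity in Section 3 is that of Melan's shakedown theorem, see [11]. Lemma 4.1 exploits the fact, familiar from Hertzian contact, that an elastic field can reach yield first in the interior. The exponential weight in Section 4 is used as in Carleman estimates. The walls are modeled on the uniquely extremal Beltrami coefficients of nonconstant modulus of Božin, Lakic, Marković and Mateljević [5]. Section 6 adapts the regularity method of Brezis and Stampacchia [8], and its extremal fields are the fans studied in [1].

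Section 2 fixes the notation, and Section 3 describes the effect of repeated loading. The walls are constructed in Section 4 and yield the reachability theorem in Section 5. Section 6 treats antiplane shear.

## 2. Notation and Standing Assumptions

*Notation.* We write $|\cdot|$ for the Frobenius norm, $\tau^D$ for the deviator, and $v\odot w=\frac12(v\otimes w+w\otimes v)$. A *unit deviator* is a symmetric, trace-free matrix of norm one. We set $\mathbb L^p=L^p(\Omega;\mathbb R^{3\times3}_s)$ and $\mathbf H^1=H^1(\Omega;\mathbb R^3)$, and $H^1(X)$ stands for $H^1(0,T;X)$. Generic constants are denoted by $c,C>0$.

Horizontal vectors $(v_1,v_2)$ are identified with $v_1+iv_2$, and we put $\partial=\partial_1-i\partial_2$ and $\bar\partial=\partial_1+i\partial_2$. For complex $w$, let

$$[w]:=\frac1{\sqrt2}\begin{pmatrix}\operatorname{Re}w&\operatorname{Im}w&0\\ \operatorname{Im}w&-\operatorname{Re}w&0\\0&0&0\end{pmatrix}.$$

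Then $[w]:[w']=\operatorname{Re}(\bar ww')$, and

$$\operatorname{div}[w]=\big(\tfrac1{\sqrt2}\partial w,\,0\big),\qquad [w]:\nabla v=\tfrac1{\sqrt2}\operatorname{Re}\big(\bar w\,\bar\partial(v_1+iv_2)\big).\tag{2.1}$$

*Domain and coefficients.* In Sections 3–5, $\Omega\subset\mathbb R^3$ is bounded, open and convex, and $\mathbb C\epsilon=2\mu\epsilon+\lambda(\operatorname{tr}\epsilon)I$ with $\mu>0$ and $3\lambda+2\mu>0$. By scaling, we take $\gamma=1$. The space $\mathbb L^2$ carries the scalar product $\langle\sigma,\tau\rangle=\int_\Omega\mathbb C^{-1}\sigma:\tau$ with norm $\|\cdot\|$.

*Spaces.* The equilibrated, admissible, elastic and residual stresses are, in this order,

$$\begin{aligned}
\mathcal E&=\{\tau\in\mathbb L^2:\operatorname{div}\tau=0\},& \mathcal C&=\{\tau\in\mathcal E:|\tau^D|\le1\text{ a.e.}\},\\
\mathcal V&=\mathcal E\cap\mathbb C\nabla^s\mathbf H^1,& \mathcal N&=\{\tau\in\mathbb L^2:\textstyle\int_\Omega\tau:\nabla^sv=0\ \ \forall v\in\mathbf H^1\}.
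\end{aligned}$$

Korn's inequality gives the orthogonal decomposition $\mathcal E=\mathcal V\oplus\mathcal N$. A field belongs to $\mathcal N$ if and only if its extension by zero is divergence-free in $\mathbb R^3$.

*Two classical facts.* Let $U\subset\mathbb R^3$ be bounded, open and convex.

**(F1)** Let $1<p<\infty$ and $\operatorname{div}\tau=0$ in $U$, and let $\pi$ be the mean of $\frac13\operatorname{tr}\tau$. Then $\|\tau-\pi I\|_{L^p(U)}\le C\|\tau^D\|_{L^p(U)}$. This is Nečas' inequality applied to $\nabla\operatorname{tr}\tau=-3\operatorname{div}\tau^D$, see [15].

**(F2)** A sequence with $\|\nabla^sv_j\|_{L^1(U)}\le1$ is relatively compact in $L^{4/3}(U)$ after subtraction of suitable rigid motions [18, Chapter II].

## 3. State Equation

### 3.1. Definitions and Auxiliary Results

**Definition 3.1** (Reduced solution [12]). Let $\sigma_0\in\mathcal C$, $u_D\in H^1(\mathbf H^1)$ and $f=\mathbb C\nabla^s\dot u_D$. A *reduced solution* is a function $\sigma\in H^1(\mathbb L^2)$ with values in $\mathcal C$ such that $\sigma(0)=\sigma_0$ and, for almost all $t$,

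$$\langle\dot\sigma-f,\tau-\sigma\rangle\ge0\qquad\forall\tau\in\mathcal C.\tag{3.1}$$

By [12, Section 3], the reduced solution exists, is unique, depends continuously on $u_D$, and satisfies

$$\langle\dot\sigma-f,\dot\sigma\rangle=0.\tag{3.2}$$

Testing (3.1) with $\sigma\pm I$ gives the volume balance

$$\langle\sigma(t)-\sigma_0,I\rangle=\int_\Omega\operatorname{div}\big(u_D(t)-u_D(0)\big).\tag{3.3}$$

Every $f\in L^2(0,T;\mathcal V)$ arises from some $u_D$, again by Korn's inequality.

Let $\mathcal R(\sigma_0)$ be the closure in $\mathbb L^2$ of the set of all final values $\sigma(T)$. By rate independence, it does not depend on $T$. Controls can be concatenated, and the distance between two solutions with the same $f$ does not increase. Hence

$$\sigma_1\in\mathcal R(\sigma_0)\quad\Longrightarrow\quad\mathcal R(\sigma_1)\subset\mathcal R(\sigma_0).\tag{3.4}$$

### 3.2. Repeated Loading

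**Lemma 3.2** (One load cycle). *Let $h\in\mathcal V$ and $\hat\sigma,\hat\sigma+h,\hat\sigma+e\in\mathcal C$. Start from $\hat\sigma+e$, apply $f=h$ on $(0,1)$ and $f=-h$ on $(1,2)$, and write the final stress as $\hat\sigma+e'$. Then:*

1. *$\|e'-m\|\le\|e-m\|$ whenever $\hat\sigma+m$ and $\hat\sigma+h+m$ belong to $\mathcal C$;*
2. *$\operatorname{dist}(\hat\sigma+h+e,\mathcal C)\le s\|h\|+s^{-1/2}(\|e\|^2-\|e'\|^2)^{1/2}$ for all $s\in(0,1)$.*

*Proof.* Put $e(t)=\sigma(t)-\hat\sigma-\min\{t,2-t\}h$, so that $\dot e=\dot\sigma-f$. Testing (3.1) with $\hat\sigma+\min\{t,2-t\}h+m$ shows that $\|e(t)-m\|$ does not increase. This proves 1.

For $t<1$, (3.2) reads $\langle\dot e,h\rangle=-\|\dot e\|^2$, whence $\|\dot e\|\le\|h\|$. Testing with $\hat\sigma+h$ then gives $(1-t)\|\dot e\|^2\le-\langle\dot e,e\rangle$. Since $\|e(t)\|$ does not increase,
$$\int_0^1(1-t)\|\dot e\|^2\,dt\le\|e\|^2-\|e'\|^2 .$$
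The distance in 2 is at most $\|e(1)-e(0)\|\le\int_0^1\|\dot e\|\,dt$. Splitting this integral at $1-s$ proves the claim. ∎

A *reference pair* consists of $\hat\sigma\in\mathcal C$ and a set $\mathcal H\subset\mathcal V$ with $0\in\mathcal H$ and $\hat\sigma+\mathcal H\subset\mathcal C$. The residual perturbations that stay admissible under all these loads form the set

$$\mathcal D(\hat\sigma,\mathcal H):=\{m\in\mathcal N:\hat\sigma+h+m\in\mathcal C\ \ \forall h\in\mathcal H\}.$$

**Proposition 3.3** (Attraction). *Let $(\hat\sigma,\mathcal H)$ be a reference pair, $\mathcal D=\mathcal D(\hat\sigma,\mathcal H)$ and $\sigma_0\in\mathcal C$. There are $\tau\in\mathcal D$ and $\sigma_k\in\mathcal R(\sigma_0)$, $k\ge1$, such that $\sigma_k\rightharpoonup\hat\sigma+\tau$ and*

$$\|\sigma_k-\hat\sigma-m\|\le\|\sigma_0-\hat\sigma-m\|\qquad\forall m\in\mathcal D.\tag{3.5}$$

*Proof.* Let $S$ be the set of all $e$ with $\hat\sigma+e\in\mathcal R(\sigma_0)$ and $\|e-m\|\le\|\sigma_0-\hat\sigma-m\|$ for all $m\in\mathcal D$. It contains $\sigma_0-\hat\sigma$. Choose a minimizing sequence $e_k$ for the norm on $S$ with $e_k\rightharpoonup\tau$, and put $\sigma_k=\hat\sigma+e_k$.

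By (3.4) and Lemma 3.2, the cycle with load $h\in\mathcal H$ maps $S$ into itself. Thus $\|e_k\|^2-\|e_k'\|^2\to0$, and $\operatorname{dist}(\hat\sigma+h+e_k,\mathcal C)\to0$. As $\mathcal C$ is weakly closed, $\hat\sigma+h+\tau\in\mathcal C$.

It remains to prove $\tau\in\mathcal N$. Let $P$ be the orthogonal projection onto $\mathcal V$. The gradient flow of $I_{\mathcal C}+\frac12\|P(\cdot-\hat\sigma)\|^2$ in $\mathcal E$, started from $\sigma_k$, has a solution $\hat\sigma+e\in H^1(0,1;\mathcal E)$ [7, Chapter III]. It is the reduced solution for $f=-Pe$. Testing with $\hat\sigma+m$, $m\in\mathcal D$, gives
$$\tfrac12\tfrac{d}{dt}\|e-m\|^2\le-\|Pe\|^2 .$$
Hence $e(1)\in S$, and the choice $m=0$ shows that $\int_0^1\|Pe\|^2dt\to0$ as $k\to\infty$. By (3.2), $\|\dot e\|\le\|Pe\|$. Therefore $\|Pe_k\|\le2\int_0^1\|Pe\|\,dt\to0$, and $P\tau=0$. ∎

**Lemma 3.4** (Stress relief). *Let $\sigma_0\in\mathcal C$ with $\langle\sigma_0,I\rangle=0$ and let $\varepsilon>0$. There is a control with $u_D(T)=u_D(0)$ and $\|\sigma(T)\|<\varepsilon$.*

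*Proof.* Let $e_k$ be a minimizing sequence for the norm among the stresses attained by such controls. Fix a unit deviator $n$. Lemma 3.2 with $\hat\sigma=0$ and $h=\pm n$ gives $\operatorname{dist}(e_k\pm n,\mathcal C)\to0$. Thus $\limsup\int_\Omega|e_k^D\pm n|^2\le|\Omega|$. Adding the two inequalities gives $e_k^D\to0$ in $\mathbb L^2$. The trace of $e_k$ has mean zero by (3.3), so (F1) yields $e_k\to0$. ∎

## 4. Construction of Reference Pairs

Throughout this section, $\sigma^*$ is a divergence-free polynomial field with

$$|\sigma^{*D}|<\tfrac1{200}\quad\text{on }\overline\Omega,\tag{4.1}$$

and $\Pi$ is a finite union of parallel planes. We write $\Pi_\delta$ for its open $\delta$-neighborhood. By isotropy, we may rotate the coordinates so that the normal is $\nu=(0,1,1)/\sqrt2$. Near each plane, $t$ denotes the signed distance to it. Our aim is a reference pair with $\hat\sigma$ close to $\sigma^*$ such that all elements of $\mathcal D$ are very small near $\Pi$.

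### 4.1. Yielding at an Interior Point

**Lemma 4.1.** *There are $\eta_0,C>0$, depending only on $\Omega$ and $\mathbb C$, with the following property. Let $\sigma\in\mathcal E$ be continuous, $x_0\in\Omega$, $n$ a unit deviator, and $g\in\mathbb R^3$ with $|g|\le\eta\le\eta_0$. Put $\xi=x-x_0$ and $X(x)=\sigma^D(x)-\sigma^D(x_0)$, and suppose that*

$$n:X+|X|^2\le g\cdot\xi+\eta|\xi|^2\qquad\forall x\in\Omega.\tag{4.2}$$

*Then there is a polynomial $h\in\mathcal V$ with*
$$\sigma+h\in\mathcal C,\qquad(\sigma+h)^D(x_0)=n,\qquad|h^D|\le|n-\sigma^D(x_0)|+C\eta\ \text{ in }\Omega.$$

*Proof.* Consider
$$u(\xi)=(7\mu+5\lambda)|\xi|^2n\xi-(7\mu+2\lambda)(\xi\cdot n\xi)\,\xi .$$
We have $\Delta u=42(\lambda+\mu)n\xi$ and $\operatorname{div}u=-21\mu\,\xi\cdot n\xi$. Hence $\mu\Delta u+(\lambda+\mu)\nabla\operatorname{div}u=0$. Since $|n\xi|^2\le\frac23|\xi|^2$ and $\lambda>-\frac23\mu$,
$$n:\nabla u=(7\mu+5\lambda)|\xi|^2+6\lambda|n\xi|^2\ge\mu|\xi|^2 .$$
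Thus $Q=\mathbb C\nabla^su/(2\mu^2)\in\mathcal V$ satisfies $n:Q\ge|\xi|^2$ and $|Q|\le C|\xi|^2$.

Every affine symmetric field is a symmetric gradient. Therefore the divergence-free field
$$k=-(g\cdot\xi)\,n+(ng\cdot\xi)\,I-2\eta Q$$
belongs to $\mathcal V$. It satisfies $|k|\le C\eta|\xi|$ and $n:k\le-g\cdot\xi-2\eta|\xi|^2$. For $h=n-\sigma^D(x_0)+k$, we obtain
$$|(\sigma+h)^D|^2\le1+2(n:X+|X|^2)+2(n:k+|k|^2)\le1-(2\eta-C\eta^2)|\xi|^2 .$$
This is at most $1$ if $\eta_0$ is small. ∎

### 4.2. Helical Walls

For a unit vector $k$ and a smooth symmetric field $M$, direct differentiation shows that

$$\mathcal P_kM:=\partial_k^2M-2k\odot\partial_k\operatorname{div}M+k\otimes k\,\operatorname{div}\operatorname{div}M$$

is divergence-free, where $\partial_k=k\cdot\nabla$. We first use this operator to give the target a special form near $\Pi$.

**Lemma 4.2.** *For every $\varepsilon>0$, there are $\delta\in(0,\varepsilon/3)$, a smooth divergence-free field $\sigma^\sharp$ and a smooth complex function $\omega$ such that*

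$$\sigma^\sharp=\sigma^*\ \text{ outside }\Pi_\varepsilon,\qquad\sigma^{\sharp D}=[\omega]\ \text{ in }\Pi_{3\delta},\qquad|\sigma^{\sharp D}|<\tfrac1{100}\ \text{ on }\overline\Omega .$$

*Moreover, $|\sigma^\sharp-\sigma^*|\le C$ on $\overline\Omega$ with $C$ independent of $\varepsilon$.*

*Proof.* The modification is local, so we may assume that $\Pi$ is one plane. Let $g=\sigma^*(0,1,1)^\top$, and let $p(x_1,x_2)$ be the polynomial that equals $g_3$ on $\Pi$. The Cauchy problem
$$\partial_2\omega=-i(\partial_1\omega+\sqrt2\,\bar\partial p),\qquad\omega=\sqrt2\,(g_3-g_2+ig_1)\ \text{ on }\Pi$$
has a polynomial solution, because its Picard iteration terminates. By (2.1), the field $d=[\omega]+pI-\sigma^*$ is divergence-free. On $\Pi$, we have $d\nu=0$ and
$$|\omega|^2=2(\sigma^*_{33}-\sigma^*_{22})^2+2(\sigma^*_{12}+\sigma^*_{13})^2\le4|\sigma^{*D}|^2 .$$
Hence $|\omega|<1/100$ on a compact neighborhood of $\Pi\cap\overline\Omega$.

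Let $M$ solve $\partial_\nu^2M=d$ with $M=\partial_\nu M=0$ on $\Pi$. Then $\partial_\nu^2\operatorname{div}M=0$. On $\Pi$, we have $\operatorname{div}M=0$ and $\partial_\nu\operatorname{div}M=d\nu=0$. So $\operatorname{div}M=0$ everywhere, and $\mathcal P_\nu M=d$.

For $s>0$, take a logarithmic cutoff $\chi\in C_c^\infty((-s,s);[0,1])$ that equals $1$ near $0$ and satisfies $|t\chi'|+t^2|\chi''|\le s$. Since $M=O(t^2)$ and $\nabla M=O(|t|)$,
$$\sigma^\sharp:=\sigma^*+\mathcal P_\nu(\chi(t)M)=(1-\chi)\sigma^*+\chi\,([\omega]+pI)+O(s)\quad\text{on }\overline\Omega .$$
The assertions follow if first $s$ and then $\delta$ are chosen small. ∎

We decrease $\delta$ until the slabs of $\Pi_{3\delta}$ are disjoint. On $\overline\Omega\cap\Pi_{3\delta}$, put

$$a=\frac1{10},\qquad\beta=\frac\omega a,\qquad b(x,y)=\frac{e^{iy}+\beta(x)}{1+\bar\beta(x)e^{iy}}=e^{i\Theta(x,y)} .$$

Here $|\beta|\le1/10$ and $\Theta=y-2\arg(1+\bar\beta e^{iy})$. We have $b=\beta+\sum_{m\ge1}b_me^{imy}$ with $|b_m|=(1-|\beta|^2)|\beta|^{m-1}$. With $L=\frac{1+|\beta|}{1-|\beta|}\le\frac{11}9$, this gives

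$$\sum m|b_m|=L,\qquad\sum m^2|b_m|=L^2,\qquad\Theta_y=\frac{1-|\beta|^2}{|1+\bar\beta e^{iy}|^2}\ge\frac1L.\tag{4.3}$$

Let $B=-\sum m^{-2}b_me^{imy}$, so that $B_{yy}=b-\beta$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $\Pi_{2\delta}$ and is supported in $\Pi_{3\delta}$. For $r>0$, define

$$\hat\sigma:=\sigma^\sharp+\mathcal P_{e_3}\big(ar^2\chi(x)\,[B(x,x_3/r)]\big).$$

The divergence of a field $[w]$ involves only horizontal derivatives. Hence $\hat\sigma^D(x)=\Sigma(x,x_3/r)$ in $\Omega\cap\Pi_{3\delta}$, where

$$\Sigma=a[\beta+\chi(b-\beta)]+rS_1+r^2S_2 .\tag{4.4}$$

The fields $S_1,S_2$ are smooth, $2\pi$-periodic in $y$ and independent of $r$. In particular, $\hat\sigma\in\mathcal C$ for small $r$. We complete it to a reference pair by

$$\mathcal H:=\{h\in\mathcal V:\hat\sigma+h\in\mathcal C,\ |h^D|\le\tfrac{49}{50}\text{ a.e.}\}.$$

In the remaining proofs of this section, constants may depend on $\delta$ and $\sigma^\sharp$, but not on $r$.

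**Lemma 4.3** (Available flow directions). *The following holds for all sufficiently small $r$. Let $x_0\in\Omega\cap\Pi_\delta$ and $y_0=x_{0,3}/r$, and let $n$ be a unit deviator with*

$$n:[b(x_0,y_0)]\ge\tfrac14,\qquad|n:\Sigma_y(x_0,y_0)|\le r^3.\tag{4.5}$$

*Then there is a polynomial $h\in\mathcal H$ with $(\hat\sigma+h)^D(x_0)=n$.*

*Proof.* We verify (4.2) for $\hat\sigma$ with $\eta=O(r)$, uniformly in $x_0$ and $n$. Write $b_0=b(x_0,y_0)=e^{i\theta_0}$.

*Points of the slab of $\Omega\cap\Pi_{2\delta}$ that contains $x_0$.* In the variable $\theta=\Theta(x,y)$, (4.4) reads $\Sigma=a[e^{i\theta}]+rE(x,\theta)$, where $E$ is periodic in $\theta$ and bounded in $C^2$. Put $\vartheta(x)=\Theta(x,x_3/r)-\theta_0$ and $\rho=|e^{i\vartheta}-1|$. Then $\rho^2=2(1-\cos\vartheta)$, and
$$E(x,\theta_0+\vartheta)-E(x_0,\theta_0)=E_\theta(x_0,\theta_0)\sin\vartheta+\nabla_xE(x_0,\theta_0)\xi+O(\rho^2+|\xi|^2).$$
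The first condition in (4.5) therefore gives
$$\begin{aligned}
n:X&\le-(\tfrac a8-Cr)\rho^2+\kappa\sin\vartheta+g_1\cdot\xi+Cr|\xi|^2,\\
|X|^2&\le(a^2+Cr)\rho^2+Cr|\xi|^2 .
\end{aligned}$$
Here $|g_1|\le Cr$, and $\kappa=(n:\Sigma_y/\Theta_y)(x_0,y_0)=O(r^3)$ by the second condition. The first and second derivatives of $x\mapsto\sin\vartheta(x)$ are $O(r^{-1})$ and $O(r^{-2})$. Thus $\kappa\sin\vartheta\le g_2\cdot\xi+Cr|\xi|^2$ with $|g_2|\le Cr^2$. As $a^2<a/8$, (4.2) holds in this slab with $g=g_1+g_2$ and $\eta=Cr$.

*All other points.* Here $|\xi|\ge\delta$. We may enlarge the constant in $\eta=Cr$, so it suffices to show $n:X+|X|^2\le Cr$. Up to $O(r)$, this expression equals
$$\Lambda(\tau):=n:(\tau-a[b_0])+|\tau-a[b_0]|^2,$$
where either $\tau=a[w]$ with $|w|\le1$, or $|\tau|\le1/100$.

Since $\Sigma_y=a\Theta_y[ib]+O(r)$ at $x_0$, (4.5) implies $n:[ib_0]=O(r)$. For $|w|=1$, we get $\Lambda(a[w])\le-(\frac a8-a^2)|w-b_0|^2+Cr\le Cr$. By convexity, the last bound extends to $|w|\le1$. In the second case,
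$$\Lambda(\tau)\le\tfrac1{100}-\tfrac1{40}+(\tfrac{11}{100})^2<0 .$$

Lemma 4.1 now provides $h$. It belongs to $\mathcal H$ for small $r$, because $|n-a[b_0]|^2\le1-\frac a2+a^2=0.96<(49/50)^2$. ∎

### 4.3. An Exponentially Growing Mechanism

We next find a velocity field whose strain rate has the directions (4.5). The model case is $\beta=0$, $r=1$ and $v=e^{x_1}(\cos x_3,\sin x_3,-\sin x_3)$. Fix one plane of $\Pi$ and put

$$\varphi=x_1-2(1+\operatorname{diam}\Omega)\,t^2/\delta^2 .$$

**Lemma 4.4.** *For all sufficiently small $r$, there is a divergence-free $v\in C^\infty(\overline\Omega;\mathbb R^3)$ that vanishes for $|t|\ge2\delta$ and satisfies $|\nabla^sv|\le Ce^{\varphi/r}$. At every point of $\Omega$ with $|t|<\delta$, we have $|\nabla^sv|\ge ce^{\varphi/r}$, and $n=\nabla^sv/|\nabla^sv|$ satisfies (4.5).*

*Proof.* For any complex potential $U$, the field
$$v_1+iv_2=\partial_3U,\qquad v_3=-\operatorname{Re}\partial U$$
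is divergence-free. We choose
$$U=\chi_0(t)\,r^2e^{\varphi/r}\,W(x,x_3/r),\qquad W=W_0+rW_1+r^2W_2+r^3W_3 .$$
Here $\chi_0\in C_c^\infty(-2\delta,2\delta)$ equals $1$ on $[-\delta,\delta]$, and the $W_l(x,y)$ will be smooth, periodic in $y$ and independent of $r$. This gives the support property and the upper bound.

For $|t|<\delta$, we have $\nabla^sv=e^{\varphi/r}(\mathcal L_0+r\mathcal L_1+r^2\mathcal L_2)W$ with real-linear differential operators $\mathcal L_j$ in $(x,y)$. To describe $\mathcal L_0$, set
$$q=\partial_2\varphi=\partial_3\varphi,\qquad\zeta=\bar\partial\varphi=1+iq,\qquad V=(q+\partial_y)W .$$
By (2.1), the trace-free matrix $\epsilon=\mathcal L_0W$ is determined by
$$[w]:\epsilon=\tfrac1{\sqrt2}\operatorname{Re}(\bar w\zeta V),\qquad\epsilon_{33}=-\operatorname{Re}(\bar\zeta V),\qquad2(\epsilon_{13}+i\epsilon_{23})=Z,$$
where $Z=(q+\partial_y)V-\zeta\operatorname{Re}(\bar\zeta W)$. Consequently,

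$$|\epsilon|^2=\tfrac12|\zeta V|^2+\tfrac32\epsilon_{33}^2+\tfrac12|Z|^2\le2|\zeta V|^2+\tfrac12|Z|^2.\tag{4.6}$$

The operator $q+\partial_y$ is invertible on periodic functions of mean zero, and its inverse depends smoothly on $q\in\mathbb R$. We may therefore prescribe $V_l=(q+\partial_y)W_l$ freely among such functions.

*The leading term.* Take $V_0=-ib_y/\zeta=\Theta_yb/\zeta$, which has mean zero. Then
$$[b]:\mathcal L_0W_0=\Theta_y/\sqrt2,\qquad[ib]:\mathcal L_0W_0=0,\qquad W_0=\frac1\zeta\sum_{m\ge1}\frac{mb_m}{q+im}e^{imy}.$$
Since $|\zeta|\le|q+im|\le m|\zeta|$, (4.3) yields
$$|Z|\le L^2+L\le(L^3+L^2)\Theta_y\le\tfrac{10}3\Theta_y .$$
By (4.6), $|\mathcal L_0W_0|^2\le\frac{68}9\Theta_y^2$. Thus, for every value of $q$,
$$\frac{[b]:\mathcal L_0W_0}{|\mathcal L_0W_0|}\ge\frac3{\sqrt{136}}>\frac14 .$$
For any fixed $W_1,W_2,W_3$ and small $r$, this gives the lower bound on $|\nabla^sv|$ and the first condition in (4.5).

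*The corrections.* On $|t|\le2\delta$, the expression $\Sigma_y:(\mathcal L_0+r\mathcal L_1+r^2\mathcal L_2)W$ is a polynomial in $r$. Its constant term is $a\Theta_y[ib]:\mathcal L_0W_0=0$. For $l=1,2,3$, the coefficient of $r^l$ vanishes if
$$\operatorname{Im}(\bar b\,\zeta V_l)=f_l,$$
where $f_l$ is a smooth, real, periodic function determined by $W_0,\dots,W_{l-1}$. For any complex $k(x)$, this equation is solved by
$$\zeta V_l=\big(if_l+\operatorname{Re}(\bar kb)\big)b .$$
The mean of $\operatorname{Re}(\bar kb)b$ is $\frac12(k+\beta^2\bar k)$, which is an invertible real-linear function of $k$. So a smooth choice of $k$ gives $V_l$ mean zero. After three steps, $n:\Sigma_y=O(r^4)$, and the second condition in (4.5) follows. ∎

**Proposition 4.5** (Walls). *For every $\varepsilon>0$, there are a reference pair $(\hat\sigma,\mathcal H)$ and $\delta\in(0,\varepsilon)$ with the following properties, where $\mathcal D=\mathcal D(\hat\sigma,\mathcal H)$.*

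1. *$\hat\sigma=\sigma^*$ outside $\Pi_\varepsilon$, and $|\hat\sigma-\sigma^*|\le C$ with $C$ independent of $\varepsilon$.*
2. *$\mathcal D$ contains every $m\in\mathcal N$ that vanishes in $\Pi_\varepsilon$ and satisfies $|m^D|\le1/100$.*
3. *Every $\tau\in\mathcal D$ satisfies $\|\tau\|_{L^2(\Omega\cap\Pi_{\delta/2})}\le\delta$.*

*Proof.* We take the pair constructed above with $r$ small. Property 1 follows from Lemma 4.2 and the definition of $\hat\sigma$. Property 2 follows from $\frac1{200}+\frac{49}{50}+\frac1{100}<1$.

Let $\tau\in\mathcal D$, so that $|\tau^D|\le2$. Fix a plane of $\Pi$ and take $v$ from Lemma 4.4. Let $x_0$ be a Lebesgue point of $\tau$ with $|t|<\delta$, and apply Lemma 4.3 with $n=\nabla^sv(x_0)/|\nabla^sv(x_0)|$. We have $|(\hat\sigma+h+\tau)^D|\le1$ almost everywhere, and $\hat\sigma+h$ is continuous. Hence $|n+\tau^D(x_0)|\le1$, which gives
$$\tau:\nabla^sv\le-\tfrac12|\nabla^sv|\,|\tau^D|^2\qquad\text{a.e. in }\Omega\cap\{|t|<\delta\}.$$
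On the other hand, $\int_\Omega\tau^D:\nabla^sv=0$, since $\tau\in\mathcal N$ and $\operatorname{div}v=0$. Therefore
$$\int_{\Omega\cap\{|t|<\delta\}}e^{\varphi/r}|\tau^D|^2\le C\int_{\Omega\cap\{\delta\le|t|\le2\delta\}}e^{\varphi/r}.$$
Within $\Omega$, the values of $\varphi$ on $\{|t|<\delta/2\}$ exceed those on $\{|t|\ge\delta\}$ by at least $1$. So $\int_{\Omega\cap\{|t|<\delta/2\}}|\tau^D|^2\le Ce^{-1/r}$.

Extend $\tau$ by zero and apply (F1) in the intersection of $\{|t|<\delta/2\}$ with a large ball. The constant $\pi$ in (F1) is controlled as well, because $\tau$ vanishes on a fixed open part of this set. Hence $\int_{\{|t|<\delta/2\}}|\tau|^2\le Ce^{-1/r}$. This proves property 3 for small $r$. ∎

## 5. Reachability and Stress Tracking

### 5.1. Reachable Stresses

**Lemma 5.1.** *Every $\sigma\in\mathcal E$ with $|\sigma^D|\le1/200$ is an $\mathbb L^2$-limit of divergence-free polynomial fields satisfying (4.1).*

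*Proof.* Assume $0\in\Omega$. Mollifying $s\,\sigma(sx)$ for $s<1$, we reduce to a field that is smooth and divergence-free near $\overline\Omega$ and satisfies the strict bound. Approximate it in $C^2(\overline\Omega)$ by a symmetric polynomial field. The divergence $f$ of that polynomial is small in $C^1$.

The operator $Jf(x)=\int_0^1s^3f(sx)\,ds$ inverts $4+x\cdot\nabla$. Therefore the polynomial field
$$2x\odot Jf-(J\operatorname{div}Jf)\,x\otimes x$$
has divergence $f$. It is uniformly small, and we subtract it. ∎

Proposition 3.3 gives only weak convergence. The next lemma converts it into an estimate in norm.

**Lemma 5.2.** *Let $\sigma^*$ and $\Pi$ be as in Section 4, with an arbitrary normal $\nu$, and let $\sigma_0\in\mathcal C$. Put*
$$e_0=\sigma_0-\sigma^*,\qquad d=\operatorname{dist}(\sigma^*,\mathcal R(\sigma_0)),\qquad\kappa=\|e_0\|^2-d^2 .$$
*There is $\bar e\in\mathcal N$ such that $1_U\bar e\in\mathcal N$ for every component $U$ of $\Omega\setminus\Pi$, and*
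$$\|\bar e\|\le\|e_0\|,\qquad\|e_0-\bar e\|^2\le702\,\kappa .$$

*Proof.* *Step 1: the limit field.* Apply Proposition 4.5 with $\varepsilon=1/j$ to obtain $\hat\sigma_j$, $\mathcal D_j$ and $\delta_j$. Then $\hat\sigma_j\to\sigma^*$ in $\mathbb L^2$. Let $\tau_j\in\mathcal D_j$ be given by Proposition 3.3. By (3.5), $\|\tau_j\|\le\|\sigma_0-\hat\sigma_j\|$. Along a subsequence, $\tau_j\rightharpoonup\bar e\in\mathcal N$ with $\|\bar e\|\le\|e_0\|$ and $|\bar e^D|\le2$.

Let $\psi_j$ be a smooth cutoff that equals $1_U$ in $\Omega\setminus\Pi_{\delta_j/2}$ and has $|\nabla\psi_j|\le C/\delta_j$. For smooth $v$, testing $\tau_j$ with $\psi_jv$ gives
$$\Big|\int_\Omega\psi_j\tau_j:\nabla^sv\Big|\le C\delta_j^{-1/2}\|\tau_j\|_{L^2(\Omega\cap\Pi_{\delta_j/2})}\le C\delta_j^{1/2}.$$
Hence $1_U\bar e\in\mathcal N$.

The weak topology is metrizable on bounded sets. So we can select $\sigma_j\in\mathcal R(\sigma_0)$ that satisfies (3.5) for the $j$-th pair, in such a way that $e_j:=\sigma_j-\hat\sigma_j\rightharpoonup\bar e$. We have $\liminf\|e_j\|\ge d$ and $|e_j^D|\le2$. By (F1), the sequence $e_j$ is bounded in $\mathbb L^4$.

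*Step 2: test fields.* Let $\eta>0$. We construct $m_j\in\mathcal N$, supported in a fixed compact subset of $\Omega\setminus\Pi$, such that

$$|m_j^D|\le7\quad\text{and}\quad\|m_j-e_j\|\le\eta\qquad\text{for large }j.\tag{5.1}$$

Each component $U$ is convex. Shrink $1_U\bar e$ slightly by a homothety centered in $U$ and sum over $U$. This gives $\tilde e\in\mathcal N$ with compact support in $\Omega\setminus\Pi$, $|\tilde e^D|\le2$ and $\|\tilde e-\bar e\|\le\eta/3$. By the $\mathbb L^4$-bound, there is $\chi\in C_c^\infty(\Omega\setminus\Pi;[0,1])$ with $\|(1-\chi)(e_j-\bar e)\|\le\eta/3$ for all $j$.

For each $U$, choose a convex open set $U'\Subset U$ containing $U\cap\operatorname{supp}\chi$. Since $e_j-\bar e$ is divergence-free,
$$F_j(v):=\int_{U'}\chi(e_j-\bar e):\nabla^sv=-\int_{U'}\big((e_j-\bar e)\nabla\chi\big)\cdot v\qquad\forall v\in H^1(U';\mathbb R^3).$$
This functional vanishes on rigid motions, and $e_j-\bar e\rightharpoonup0$ in $\mathbb L^4$. By (F2), $|F_j(v)|\le s_j\|\nabla^sv\|_{L^1(U')}$ with $s_j\to0$. The Hahn–Banach theorem provides a symmetric field $c_j$ on $U'$ with $|c_j|\le s_j$ and $F_j(v)=\int_{U'}c_j:\nabla^sv$.

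Set $c_j=0$ outside the sets $U'$. Then $m_j=\tilde e+\chi(e_j-\bar e)-c_j$ belongs to $\mathcal N$ and satisfies (5.1).

*Step 3: conclusion.* For large $j$, Proposition 4.5 gives $-m_j/700\in\mathcal D_j$. Squaring (3.5) for this field yields
$$\langle e_j-(\sigma_0-\hat\sigma_j),m_j\rangle\le350\big(\|\sigma_0-\hat\sigma_j\|^2-\|e_j\|^2\big).$$
Let $j\to\infty$ and then $\eta\to0$. We obtain $d^2-\langle e_0,\bar e\rangle\le350\kappa$. Consequently,
$$\|e_0-\bar e\|^2\le2\|e_0\|^2-2d^2+700\kappa=702\kappa .\qquad∎$$

Our targets are the admissible stresses within a fixed distance of an elastic field:

$$\mathcal T:=\{\sigma\in\mathcal C:\ |(\sigma-h)^D|\le\tfrac1{200}\text{ a.e. for some }h\in\mathcal V\}.$$

In particular, $\frac1{200}\mathcal C\subset\mathcal T$.

**Theorem 5.3** (Simultaneous control of stress and shape). *Let $\Omega\subset\mathbb R^3$ be bounded, open and convex, and let $\mathbb C$ be isotropic. Let $\sigma_0\in\mathcal C$ and $\sigma_d\in\mathcal T$. Then $\sigma_d\in\mathcal R(\sigma_0)$.*

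*Moreover, let $T,\varepsilon>0$, and let $u_0,u_T\in\mathbf H^1$ satisfy*

$$\int_\Omega\operatorname{div}(u_T-u_0)=\langle\sigma_d-\sigma_0,I\rangle.\tag{5.2}$$

*Then there is a control $u_D\in H^1(\mathbf H^1)$, acting on all of $\partial\Omega$, such that*
$$u_D(0)=u_0,\qquad u_D(T)=u_T,\qquad\|\sigma(T)-\sigma_d\|<\varepsilon .$$

By (3.3), condition (5.2) is necessary for this to hold for every $\varepsilon$.

*Proof.* First let the target be a polynomial field $\sigma^*$ as in Section 4. Fix a unit vector $\nu$ and apply Lemma 5.2 to the planes $x\cdot\nu\in s\mathbb Z$ that meet $\Omega$. Call the resulting field $\bar e_s$.

For a smooth vector field $\phi$, test $1_U\bar e_s$ with $(x\cdot\nu-ks)\phi$, where $U\subset\{ks<x\cdot\nu<(k+1)s\}$. Summation over $U$ gives $|\int_\Omega\bar e_s\nu\cdot\phi|\le Cs$. Hence $\bar e_s\nu\rightharpoonup0$ as $s\to0$, and
$$\|e_0\nu\|_{L^2}^2\le\liminf_{s\to0}\|(e_0-\bar e_s)\nu\|^2_{L^2}\le C\kappa .$$
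Using the three coordinate directions, we find $\|e_0\|^2\le C_1\kappa$ with $C_1\ge1$ depending only on $\mathbb C$. In other words,
$$\operatorname{dist}(\sigma^*,\mathcal R(\sigma_0))^2\le(1-C_1^{-1})\,\|\sigma_0-\sigma^*\|^2\qquad\forall\sigma_0\in\mathcal C .$$
Apply this with every element of $\mathcal R(\sigma_0)$ in place of $\sigma_0$. By (3.4), $d^2\le(1-C_1^{-1})d^2$, so $\sigma^*\in\mathcal R(\sigma_0)$.

Lemma 5.1 now gives $\frac1{200}\mathcal C\subset\mathcal R(\sigma_0)$. If $\sigma_d\in\mathcal T$ and $h$ is as in the definition of $\mathcal T$, the segment from $\sigma_d-h$ to $\sigma_d$ is a reduced solution with $f=h$. This proves the first assertion.

For the second, choose a control $w$ with $w(0)=0$ that steers the zero stress to within $\varepsilon/2$ of $\sigma_d$. Append a hydrostatic step, with $f$ a multiple of $I$, that makes the error orthogonal to $I$. This does not increase the error. By (3.3), the final value $w_1$ of the control then satisfies $\int_\Omega\operatorname{div}w_1=\langle\sigma_d,I\rangle$.

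Now start from $\sigma_0$ and proceed in three stages.

1. Move $u_D$ linearly from $u_0$ to $u_T-w_1$. By (3.3) and (5.2), the resulting stress is orthogonal to $I$.
2. Apply a closed cycle from Lemma 3.4, after which the stress has norm less than $\varepsilon/2$.
3. Apply $u_T-w_1+w$. The control ends at $u_T$. Solutions with the same $f$ do not move apart, so the final error is less than $\varepsilon$.

Rescaling time to $[0,T]$ completes the proof. ∎

### 5.2. Consequences

For (P), we adopt the assumptions of [12]. The Hilbert space $\mathcal X_c$ is compactly embedded in a Banach space $\mathcal X$, $\mathcal G\in\mathcal L(\mathcal X,\mathbf H^1)$, and $\mathfrak a\in H^1(\mathbf H^1)$. Global minimizers then exist for every $\alpha>0$.

**Corollary 5.4** (Vanishing tracking error). *Let $\sigma_0\in\mathcal C$ and $\sigma_d\in\mathcal T$, and let (5.2) hold for $u_0=\mathfrak a(0)$ and $u_T=\mathfrak a(T)$. Suppose that $\mathcal G(\mathcal X_c)+\mathbf H^1_0$ is dense in $\mathbf H^1$. Then the stresses $\sigma_\alpha$ of global minimizers of (P) satisfy $\sigma_\alpha(T)\to\sigma_d$ in $\mathbb L^2$ as $\alpha\to0$.*

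*Proof.* Take $u_D$ from Theorem 5.3 with $\|\sigma(T)-\sigma_d\|_{L^2}<\varepsilon$. Approximate $u_D-\mathfrak a\in H^1_0(\mathbf H^1)$ by $\mathcal G\ell+w$, with $\ell\in H_0^1(\mathcal X_c)$ and $w\in H_0^1(\mathbf H_0^1)$. The term $w$ does not affect (3.1). By continuous dependence, some fixed $\ell$ has tracking error less than $\varepsilon$. Comparing objective values gives $\limsup_{\alpha\to0}\|\sigma_\alpha(T)-\sigma_d\|_{L^2}\le\varepsilon$. ∎

The density assumption holds, for example, if $\mathcal G$ is the embedding of $\mathcal X_c=\mathbf H^2$ into $\mathcal X=\mathbf H^1$.

**Corollary 5.5** (No interior estimate independent of the loading). *Let $B\subset\Omega$ be a ball. The deviators of the stresses attained from $\sigma_0=0$ do not form a relatively compact subset of $L^1(B)$. In particular, they are not bounded in $W^{s,1}(B)$ for any $s>0$.*

*Proof.* The fields $\frac1{200}[e^{ikx_3}]$, $k\in\mathbb N$, belong to $\mathcal T\subset\mathcal R(0)$ and have no subsequence that converges in $L^1(B)$. ∎

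## 6. Antiplane Shear

Let $G\subset\mathbb R^2$ be a bounded Lipschitz domain. The displacement is now scalar and the stress is a planar vector field. We normalize the shear modulus and the yield stress to $1$. The state equation is (3.1) in $L^2(G;\mathbb R^2)$ with

$$\mathcal C=\{\tau:\operatorname{div}\tau=0,\ |\tau|\le1\text{ a.e.}\},\qquad f=\nabla\dot u_D,\qquad u_D\in H^1(H^1(G)).$$

This is a sweeping process for $\sigma-\nabla u_D$. By [14], it has a unique solution, which is the uniform limit of the catching-up scheme

$$\sigma^{k+1}=P_{\mathcal C}\big(\sigma^k+\nabla u_D(t_{k+1})-\nabla u_D(t_k)\big),\tag{6.1}$$

where $P_{\mathcal C}$ is the $L^2$-projection. We define $\mathcal R(\sigma_0)$ as before. Inequalities for $\operatorname{curl}\tau=\partial_1\tau_2-\partial_2\tau_1$ are understood in the sense of distributions.

**Lemma 6.1.** *Let $B\subset G$ be an open disc and $\varrho=\operatorname{dist}(\cdot,\partial B)$. If $\eta\in L^2(G;\mathbb R^2)$ satisfies $\operatorname{curl}\eta\le1/\varrho$ in $B$, then so does $\sigma=P_{\mathcal C}\eta$.*

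*Proof.* In $B$, write $\sigma=(\partial_2\psi,-\partial_1\psi)$ with a $1$-Lipschitz function $\psi$. By Hardy's inequality, $1/\varrho\in H^{-1}(B)$. Let $u$ minimize
$$\frac12\int_B|\nabla u|^2-\int_B\frac{u-\psi}\varrho\qquad\text{subject to}\quad u-\psi\in H_0^1(B),\quad u\le\psi .$$
The variational inequality of this obstacle problem gives

$$-\Delta u\le1/\varrho,\qquad\langle-\Delta u-1/\varrho,\,u-\psi\rangle_{H^{-1},H^1_0}=0.\tag{6.2}$$

Testing it with $\max\{u,w\}$ shows that $w\le u$ for every $w\in H^1(B)$ with $w\le\psi$ and $-\Delta w\le1/\varrho$.

*Step 1: $u$ is $1$-Lipschitz.* Locally, $u$ differs from a subharmonic function by a $C^2$-function. We use its upper semicontinuous representative, and the classical equivalence of the distributional and viscosity notions of subharmonicity.

For $y\in\partial B$, the cone $\psi(y)-|x-y|$ lies below $\psi$, and its negative Laplacian is $1/|x-y|\le1/\varrho(x)$. So it lies below $u$. Thus $u$ attains the boundary values $\psi$ continuously. Define
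$$w(x)=\max_{y\in\overline B}\big(u(y)-|x-y|\big).$$
Then $w$ is $1$-Lipschitz and $u\le w\le\psi$. It suffices to prove $-\Delta w\le1/\varrho$, for then $w=u$.

Let $\phi\in C^2$ touch $w$ from above at $x\in B$, and let $y$ attain the maximum. If $y=x$, then $\phi$ touches $u$. If $y\in\partial B$, then $\phi$ touches one of the cones above. In both cases, $-\Delta\phi(x)\le1/\varrho(x)$.

In the remaining case, put $l=|y-x|$ and $e=(y-x)/l$. As $\phi$ touches the cone $u(y)-|\cdot-y|$ from above, $\phi_{ee}(x)\ge0$. With $k=1+l/\varrho(y)$, set
$$y'=y+s_1e+s_2e^\perp,\qquad x'=x+ks_2e^\perp .$$
Then $u(y')\le\phi(x')+|x'-y'|$ for small $s=(s_1,s_2)$, with equality at $s=0$. The right-hand side is thus a test function for $u$ at $y$, and its Laplacian in $s$ satisfies
$$k^2\phi_{e^\perp e^\perp}(x)+\frac{(1-k)^2}l\ge-\frac1{\varrho(y)} .$$
This is equivalent to $-\phi_{e^\perp e^\perp}(x)\le1/(\varrho(y)+l)$. Since $\varrho(x)\le\varrho(y)+l$, we conclude that $-\Delta\phi(x)\le1/\varrho(x)$.

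*Step 2: $u=\psi$.* Let $\tau=(\partial_2u,-\partial_1u)$ in $B$ and $\tau=\sigma$ elsewhere. By Step 1, $\tau\in\mathcal C$. The projection inequality and (6.2) give
$$\|\tau-\sigma\|_{L^2}^2\le\int_B(\tau-\eta)\cdot(\tau-\sigma)=\langle1/\varrho-\operatorname{curl}\eta,\,u-\psi\rangle_{H^{-1},H^1_0}\le0 .$$
Hence $\sigma=\tau$, and $\operatorname{curl}\sigma=-\Delta u\le1/\varrho$ in $B$. ∎

**Theorem 6.2** (A bound for all loading histories). *Let $\sigma_0\in\mathcal C$ satisfy $|\operatorname{curl}\sigma_0|\le1/\operatorname{dist}(\cdot,\partial G)$. Then, for every control and every $t$,*

$$|\operatorname{curl}\sigma(t)|\le\frac1{\operatorname{dist}(\cdot,\partial G)}\qquad\text{a.e. in }G.\tag{6.3}$$

*The set $\mathcal R(\sigma_0)$ is bounded in $W^{1,p}_{\rm loc}(G)$ for all $p<\infty$ and is compact in $L^2$. It contains no set $c\,\mathcal C$ with $c>0$. If $G$ is convex, the right-hand side of (6.3) is the smallest continuous function for which the estimate holds for all controls.*

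*Proof.* Fix a disc $B\subset G$. Then $|\operatorname{curl}\sigma_0|\le1/\varrho$ in $B$. Gradients are curl-free and $\mathcal C=-\mathcal C$, so Lemma 6.1 shows that (6.1) preserves this bound. It passes to the limit $\sigma(t)$. In particular, $\operatorname{curl}\sigma(t)$ is locally bounded. At each of its Lebesgue points, the largest disc centered there gives (6.3).

The fields in $\mathcal R(\sigma_0)$ are divergence-free, bounded by $1$ and satisfy (6.3). Interior elliptic estimates give the $W^{1,p}_{\rm loc}$-bound, and compactness in $L^2$ follows. The set $c\,\mathcal C$ is not relatively compact, as it contains the fields $c\,(\sin kx_2,0)$.

Finally, let $G$ be convex and $x_0\notin\overline G$, and let $\vartheta$ be the polar angle about $x_0$. The fan $\sigma_\infty=\nabla\vartheta/|\nabla\vartheta|$ belongs to $\mathcal C$. For $u_D=t\vartheta$, testing (3.1) with $\sigma_\infty$ gives
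$$\frac d{dt}\|\sigma-\sigma_\infty\|_{L^2}^2\le2\int_G\nabla\vartheta\cdot(\sigma-\sigma_\infty)\le-\int_G|\nabla\vartheta|\,|\sigma-\sigma_\infty|^2 .$$
Thus $\sigma(t)\to\sigma_\infty$ as $t\to\infty$, so $\sigma_\infty\in\mathcal R(\sigma_0)$. Its curl is $1/|x-x_0|$, and the supremum of this over $x_0\notin\overline G$ is $1/\operatorname{dist}(x,\partial G)$. ∎

**Remark 6.3.** Let $c_*$ be the supremum of all $c\ge0$ with $c\,\mathcal C\subset\mathcal R(0)$. We have shown that $c_*=0$ in antiplane shear, and that $c_*\ge1/200$ for convex isotropic bodies in three dimensions. Our walls need elastic loads close to the yield limit, and the target must stay admissible under these loads. The construction therefore does not decide whether $c_*=1$ in three dimensions. The vectorial problem in two dimensions is covered by neither theorem.

## References

[1] J.-F. Babadjian and G. A. Francfort, *Continuity equation and characteristic flow for scalar Hencky plasticity*, arXiv:2005.07612.

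[2] J.-F. Babadjian, A. Giacomini, and M. G. Mora, *Spatial regularity for general yield criteria in dynamic and quasi-static perfect plasticity*, arXiv:2411.02167.

[3] F. Bagagiolo, V. Recupero, and M. Zoppello, *Controllability of dynamical systems with Play-type hysteresis via approximation by delayed relays*, Math. Eng., 7 (2025), pp. 439–463.

[4] A. Bensoussan and J. Frehse, *Asymptotic behaviour of the time dependent Norton–Hoff law in plasticity theory and $H^1$ regularity*, Comment. Math. Univ. Carolin., 37 (1996), pp. 285–304.

[5] V. Božin, N. Lakic, V. Marković, and M. Mateljević, *Unique extremality*, J. Anal. Math., 75 (1998), pp. 299–338.

[6] A. Bressan, M. Mazzola, and K. T. Nguyen, *Approximation of sweeping processes and controllability for a set-valued evolution*, SIAM J. Control Optim., 57 (2019).

[7] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

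[8] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), pp. 153–180.

[9] A. Demyanov, *Regularity of stresses in Prandtl–Reuss perfect plasticity*, Calc. Var. Partial Differential Equations, 34 (2009), pp. 23–72.

[10] I. Gudoshnikov and O. Makarenkov, *Stabilization of the response of cyclically loaded lattice spring models with plasticity*, ESAIM Control Optim. Calc. Var., 27 (2021), S8.

[11] W. T. Koiter, *General theorems for elastic-plastic solids*, in Progress in Solid Mechanics, Vol. I, North-Holland, 1960.

[12] C. Meyer and S. Walther, *Optimal control of perfect plasticity, Part I: Stress tracking*, arXiv:2001.02969.

[13] C. Meyer and S. Walther, *Optimal control of perfect plasticity, Part II: Displacement tracking*, arXiv:2003.09619.

[14] J. J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations, 26 (1977), pp. 347–374.

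[15] C. Amrouche and V. Girault, *Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension*, Czechoslovak Math. J., 44 (1994), pp. 109–140.

[16] C. Stolz, *Some applications of optimal control to inverse problems in elastoplasticity*, J. Mech. Mater. Struct., 10 (2015), pp. 411–432.

[17] P.-M. Suquet, *Sur les équations de la plasticité: existence et régularité des solutions*, J. Mécanique, 20 (1981), pp. 3–39.

[18] R. Temam, *Mathematical Problems in Plasticity*, Gauthier-Villars, 1985.
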